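# Optimal Convergence Rates of Approximation by Translates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of $f=G*\lambda$, where $G\in L_2(R^d)$ and $\lambda$ is a finite signed measure, by $n$ translates of $G$. Girosi and Anzellotti obtained the rate $n^{-1/2}$ in $L_2$, and also in $L_\infty$ when $G$ has more than $d/2$ derivatives in $L_2$. We show that their theorem is the case $p=2$ of an inequality of Hausdorff–Young type: for $2\le p<\infty$ and $1/p+1/q=1$, the $L_p$ error is at most $C\sqrt p\,\|\hat G\|_q\|\lambda\|\,n^{-(1-1/p)}$, with $C$ *independent of the dimension*. In $L_\infty$, under their hypotheses, we improve the rate to $1/n$. These exponents are optimal *for every nonzero $G$*. When the centers are taken in the support of $\lambda$, the factor $\sqrt p$ is also optimal, and the rate can hold only if $\hat G$ is in weak $L_q$.

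## 1 Introduction

Given a real function $G\in L_2(R^d)$, write $G_t=G(\cdot-t)$, and let $\mathcal T_n$ be the set of linear combinations of at most $n$ translates $G_t$. A basic question in the theory of Radial Basis Functions and of mixture models is how fast the distance of a function from $\mathcal T_n$ decreases with $n$. The natural targets are the continuous superpositions

$$L_G=\{G*\lambda\ \mid\ \lambda \text{ a signed Radon measure with total variation } \|\lambda\|<\infty\}.$$

Girosi and Anzellotti (1995, Theorem 3.1) deduced from the Maurey–Jones–Barron lemma that for each $f=G*\lambda$ there is $f_n\in\mathcal T_n$ with

$$\|f-f_n\|_2\le \|G\|_2\,\|\lambda\|\,n^{-1/2}. \tag{1}$$

If $G$ belongs to the Sobolev space $H^{s,2}$, the same argument works in that space. For $s>d/2$ it therefore gives the rate $n^{-1/2}$ in the sup norm (their Theorem 3.2 and Corollary 3.1).

The strength of (1) is that it needs no positivity or pointwise decay of $G$, no localization of $\lambda$, and no constant depending on $d$. The extension of the lemma to $L_p$, $2<p<\infty$, keeps these features, but it also keeps the exponent $1/2$, which is optimal for general bounded sets (Donahue et al., 1997). The faster rates known to us require a localized measure or a special kernel. We review them in section 6.

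The purpose of this paper is to find the true exponent in the generality of (1). Throughout, $q$ is the exponent conjugate to $p$. We prove that

$$\|f-f_n\|_p\le C\sqrt p\;\|\hat G\|_q\,\|\lambda\|\;n^{-1/q},\qquad 2\le p<\infty, \tag{2}$$

and that the rate in the sup norm is $1/n$ for every $G\in H^{s,2}$, $s>d/2$. Section 2 contains the lemma on which both results rest, and section 3 their proofs. In section 4 we show that no nonzero $G$ admits a better exponent, and that a condition on $\hat G$ close to ours is necessary when the centers lie in the support of $\lambda$. Some auxiliary arguments are given in the appendices.

We use $\hat G(\xi)=\int G(x)e^{-2\pi ix\cdot\xi}dx$. The letters $C,c$ denote positive absolute constants, and $g_1,g_2,\dots$ are independent standard Gaussian variables.

## 2 A Maurey–Jones–Barron Lemma with Two Norms

The classical lemma (Pisier, 1981; Jones, 1992; Barron, 1993) measures the error in the same Hilbert norm that bounds the approximating elements. In a second, weaker norm the error can be of smaller order, provided that random sums of *orthogonal* vectors are small in that norm.

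The proof combines the partial coloring argument of Gluskin (1989) and Giannopoulos (1997) with the repeated deletion and doubling of weights used for zonoids (Talagrand, 1990; Matoušek, 1996). We also use the Gaussian correlation inequality (Royen, 2014): a centered Gaussian measure $\gamma$ on $R^M$ satisfies $\gamma(\bigcap D_i)\ge\prod\gamma(D_i)$ for any countable family of closed symmetric convex sets.

**Lemma 2.1** *Let $H$ be a real Hilbert space, $\|\cdot\|_*$ a seminorm on $H$, $K>0$ and $0\le\beta\le\frac12$. Suppose that for every $M\geq1$ and all pairwise orthogonal $u_1,\dots,u_M$ in the unit ball of $H$,*

$$P\Big(\Big\|\sum_{j=1}^M g_ju_j\Big\|_*\le KM^\beta\Big)\ge e^{-M/32}. \tag{3}$$

*Let $h$ be in the closed convex hull of a subset $\mathcal G$ of the unit ball. Then for every $n\geq1$ there is $h_n=\sum_{i=1}^n w_iv_i$, with $v_i\in\mathcal G$, $w_i\ge0$ and $\sum w_i\le1$, such that*

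$$\|h-h_n\|_*\le CKn^{\beta-1},\qquad \|h-h_n\|_H\le Cn^{-1/2}.$$

**Proof:** Since $P(|g_1|\le1)<e^{-1/32}$, the case $M=1$ of (3) gives $\|\cdot\|_*\le K\|\cdot\|_H$. For $n<400$ we may thus take $h_n=0$.

For $n\ge400$ we start from a finite convex combination within $1/n$ of $h$ in $H$, and shorten it repeatedly. Suppose the current combination $\sum w_iv_i$ has $N>n$ positive weights, with sum at most one. Put $M=2\lfloor N/4\rfloor$, so that $M\ge200$ and $N/3\le M\le N/2$. Let $w_1,\dots,w_M$ be the smallest weights. They do not exceed $2/N$, so the operator

$$A:R^M\to H,\qquad Az=\frac N2\sum_{i=1}^M z_iw_iv_i$$

satisfies $\operatorname{tr}A^*A\le M$. Consider the symmetric convex set

$$D=\{z\ \mid\ \|Az\|_*\le\sqrt8\,KM^\beta,\ \ \|Az\|_H\le8\sqrt{8M}\}.$$

*The set $D$ is large.* Let $\gamma$ be the standard Gaussian measure on $R^M$, and $\gamma'$ the centered Gaussian measure with covariance $(I+A^*A/8)^{-1}$. Then

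$$d\gamma'/d\gamma\le\det(I+A^*A/8)^{1/2}\le e^{M/16}.$$

Take an orthonormal basis with $A^*Ae_j=\tau_je_j$. The vectors $u_j=(8+\tau_j)^{-1/2}Ae_j$ are orthogonal and have norm at most one. Under $\gamma'$, the vector $Az$ has the law of $\sqrt8\sum g_ju_j$.

By (3) and Markov's inequality, each of the two conditions defining $D$ has $\gamma'$-probability at least $e^{-M/32}$. The correlation inequality gives $\gamma'(D)\ge e^{-M/16}$, and hence $\gamma(D)\ge e^{-M/8}$.

*The set $2D$ contains a partial coloring.* For $\sigma\in\{-1,1\}^M$, the symmetry of $D$ gives

$$\gamma(D+\sigma/2)=e^{-M/8}\int_D\cosh(z\cdot\sigma/2)\,d\gamma(z)\ge e^{-M/4}.$$

At least $2^M/(M+1)$ sign vectors have sum zero. Hence some point lies in $D+\sigma/2$ for at least $2^Me^{-M/4}/(M+1)$ of these vectors. By Hoeffding's inequality, a Hamming ball of radius $M/8$ has at most $2^Me^{-9M/32}$ elements, which is fewer because $M\ge200$.

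Two of these vectors, $\sigma$ and $\sigma'$, therefore differ in more than $M/8$ places. The vector $\epsilon=(\sigma-\sigma')/2$ lies in $2D$ and has entries in $\{-1,0,1\}$. Since its sum is zero, each of the values $1$ and $-1$ occurs more than $M/16$ times.

*The reduction.* Changing the sign of $\epsilon$ if necessary, we have $\sum\epsilon_iw_i\le0$. Replace $w_i$ by $(1+\epsilon_i)w_i$ for $i\le M$. The weights remain nonnegative, their sum does not increase, and at most $47N/48$ of them are positive. The combination changes by $\frac2NA\epsilon$, and

$$\|\tfrac2NA\epsilon\|_*\le CKN^{\beta-1},\qquad\|\tfrac2NA\epsilon\|_H\le CN^{-1/2}.$$

We repeat until at most $n$ terms remain. The values of $N$ used all exceed $n$ and decrease geometrically. Since $\beta-1\le-\frac12$, the changes add up to the stated bounds. $\square$

## 3 Approximation by Translates in $L_p$

We shall write $G$ as a Fourier multiplier applied to a function in $L_2$, and let the multiplier define the second norm. A *weight* is an even measurable function $a\ge0$ on $R^d$. For a weight we set

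$$\widehat{T_au}=a\hat u,\qquad [a]_p=\sup_{0<|S|<\infty}|S|^{-1/p}\Big(\int_Sa^2\Big)^{1/2}.$$

Condition (3) will follow from an inequality for orthogonal functions that goes back to Lieb (1983). We prove it by the method of Rumin (2010; see also Frank, 2014), in order to exhibit the constant.

**Lemma 3.1** *Let $2\le p<\infty$ and $[a]_p<\infty$. Let $u_1,\dots,u_M$ be orthogonal real functions in the unit ball of $L_2$, and put $V=(\sum_j|T_au_j|^2)^{1/2}$. Then*

$$\|V\|_p\le2[a]_pM^{1/p}.$$

**Proof:** Normalize $[a]_p=1$. If $p=2$, then $a\le1$ almost everywhere and Plancherel's theorem suffices.

Let $p>2$, and put $S_y=\{a^2>y^{2-p}\}$ for $y>0$. A subset $S\subset S_y$ of finite measure satisfies $y^{2-p}|S|\le|S|^{2/p}$. Hence $|S_y|\le y^p$ and $\int_{S_y}a^2\le y^2$.

Split $a=a'+a''$ with $a'=a1_{S_y}$. Bessel's inequality gives $\sum_j|T_{a'}u_j(x)|^2\le y^2$ for all $x$. By the triangle inequality and Plancherel's theorem,

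$$\int(V-y)_+^2\,dx\le\sum_j\|T_{a''}u_j\|_2^2=\int_{\{a^2\le y^{2-p}\}}a^2\sum_j|\hat u_j|^2\,d\xi .$$

Multiply by $(p-2)y^{p-3}$ and integrate over $y>0$. The left side becomes $\frac2{p(p-1)}\int V^p$, and the right side is at most $\sum\|u_j\|_2^2\le M$. Finally, $p(p-1)/2\le2^p$. $\square$

Since $E|g_1|^p\le p^{p/2}$, the lemma implies

$$\Big(E\Big\|\sum_{j=1}^M g_jT_au_j\Big\|_p^p\Big)^{1/p}\le2\sqrt p\,[a]_pM^{1/p}. \tag{4}$$

Given $f=G*\lambda$, we call $f_n=\sum_{\alpha=1}^nc_\alpha G_{t_\alpha}$ *admissible* if the centers $t_\alpha$ lie in the support of $\lambda$, $\sum|c_\alpha|\le\|\lambda\|$, and the $c_\alpha$ are nonnegative whenever $\lambda$ is.

**Theorem 3.1** *Let $2\le p<\infty$, $G\in L_2$ and $f=G*\lambda\in L_G$. If $\hat G\in L_q$, then for every $n$ there is an admissible $f_n$ with*

$$\|f-f_n\|_p\le C\sqrt p\,\|\hat G\|_q\,\|\lambda\|\,n^{-1/q}.$$

*More generally, suppose that $G=T_aB$ with $[a]_p<\infty$ and $B\in L_2$ real. Then the same conclusion holds with $[a]_p\|B\|_2$ in place of $\|\hat G\|_q$.*

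**Proof:** We begin with the general statement, normalized so that $\|\lambda\|=\|B\|_2=1$. Let $H$ be the real space $L_2$, and put $\|u\|_*=\|T_au\|_p$. By (4) and Markov's inequality, (3) holds with $\beta=1/p$ and $K=128\sqrt p\,[a]_p$, because $63/64>e^{-1/32}$.

The function $h=B*\lambda$ is the Bochner integral $\int B_t\,d\lambda(t)$. It therefore lies in the closed convex hull of $\{\pm B_t\mid t\in\operatorname{supp}\lambda\}$, and the minus sign is not needed if $\lambda\ge0$. Let $h_n$ be given by lemma 2.1. Since $T_ah=f$ and $T_aB_t=G_t$, the function $f_n=T_ah_n$ has the required properties.

For the first statement take $a=|\hat G|^{1-q/2}$ and $\hat B=\hat G/a$, with $\hat B=0$ where $\hat G=0$. Then $B$ is real and $\|B\|_2=\|\hat G\|_q^{q/2}$. By Hölder's inequality,

$$\int_Sa^2\le\|\hat G\|_q^{2-q}|S|^{2/p}.$$

Thus $[a]_p\|B\|_2\le\|\hat G\|_q$. $\square$

**Remark:** the bound is also attained, in expectation, by an iterative procedure with coefficients $\pm\|\lambda\|/n$. Given vectors $b_i$ of norm at most one, the Gram–Schmidt walk (Bansal et al., 2019) finds in polynomial time random signs such that $Y=\sum\epsilon_ib_i$ satisfies $Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

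With the normalization above, choose $N=2^kn$ in $[n^2,2n^2)$. Draw independent elements $v_i=\pm B_{t_i}$, $i\le N$, with $t_i$ distributed as $|\lambda|$ and sign $\frac{d\lambda}{d|\lambda|}(t_i)$. Their mean is at expected $L_2$ distance at most $1/n$ from $h$.

Apply the walk to $b_i=(v_{2i-1}-v_{2i})/2$, and keep the member of each pair indicated by $\epsilon_i$. The mean changes by $2Y/N$. If $(u_j)$ is an orthonormal basis of the span of the $b_i$, then $E|T_aY(x)|^p\le(C\sqrt p\,V(x))^p$. Lemma 3.1 gives $E\|2Y/N\|_*\le C\sqrt p\,[a]_pN^{-1/q}$, and summing over $k$ such halvings proves the claim. Only the samples and their inner products are used.

The general form of theorem 3.1 reaches the critical Sobolev exponent. We use the norm $\|G\|_{H^{s,2}}=\|(1+4\pi^2|\xi|^2)^{s/2}\hat G\|_2$.

**Corollary 3.1** *Let $G\in H^{s,2}$ with $0<s<d/2$, and let $1/p=1/2-s/d$. For every $f=G*\lambda\in L_G$ and every $n$ there is an admissible $f_n$ with*

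$$\|f-f_n\|_p\le Cp\,\|G\|_{H^{s,2}}\|\lambda\|\,n^{-1/2-s/d}.$$

**Proof:** Let $\omega_d\le2^d$ be the volume of the unit ball, and take $a=(\omega_d|\xi|^d)^{-s/d}$. Then $\int_Sa^2\le\int_0^{|S|}t^{2/p-1}dt$, so $[a]_p\le\sqrt{p/2}$. Moreover $\|\hat G/a\|_2\le\|G\|_{H^{s,2}}$. $\square$

We now turn to $s>d/2$ and the sup norm. Let $c_1=\|(1+4\pi^2|\xi|^2)^{-s/2}\|_2$, which is the norm of the embedding $H^{s,2}\subset L_\infty$. The argument of Girosi and Anzellotti gives the bound $c_1\|G\|_{H^{s,2}}\|\lambda\|\,n^{-1/2}$. Letting $p$ grow with $n$ in theorem 3.1 would cost a logarithm. We avoid this loss by using the fact that (3) asks only for an exponentially small probability.

**Theorem 3.2** *Let $G\in H^{s,2}$ with $\eta=s-d/2>0$, and put*

$$p=\frac{2sd}{\eta}\log(4\pi s),\qquad\kappa=\sqrt p\,\Big(1+\frac p\eta\Big).$$

*For every $f=G*\lambda\in L_G$ and every $n$ there is an admissible $f_n$ satisfying both*

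$$\|f-f_n\|_\infty\le C\kappa\,c_1\frac{\|G\|_{H^{s,2}}\|\lambda\|}{n}\qquad\text{and}\qquad\|f-f_n\|_{H^{s,2}}\le C\frac{\|G\|_{H^{s,2}}\|\lambda\|}{\sqrt n}.$$

**Proof:** Let $a=(1+4\pi^2|\xi|^2)^{-s/2}$, so that $T_a$ is an isometry of $L_2$ onto $H^{s,2}$. As in theorem 3.1, it suffices to verify (3) for $\|u\|_*=\|T_au\|_\infty$, with $\beta=0$ and $K\le C\kappa c_1$.

Put $L=d\log(4\pi s)>1$. Then $\eta/L=2s/p$ and $p>2L$. Since $c_1^2\ge\int e^{-4\pi^2s|\xi|^2}d\xi=e^{-L/2}$ and $p/d\ge\log(8d)$, we have

$$c_1^{1-\theta}\le2c_1\quad(0\le\theta\le1/L),\qquad(8p)^{d/p}\le4 .$$

Let $a_0$ be the restriction of $a$ to $\{2\pi|\xi|\le2\}$, and for $l\ge1$ let $a_l$ be its restriction to $\{2^l<2\pi|\xi|\le2^{l+1}\}$. Then $a_l\le2^{-ls}$, and $a_l$ vanishes off a set of measure at most $2^{ld}$. Therefore

$$\int_Sa_l^2\le\min(c_1^2,\,2^{-2ls}|S|),\qquad\|a_l\|_2\le\min(c_1,\,2^{-l\eta}).$$

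Use $\min(X,Y)\le X^{1-\theta}Y^\theta$, with $\theta=2/p$ in the first estimate and $\theta=1/L$ in the second. This gives

$$\max([a_l]_p,\ \|a_l\|_2)\le2c_12^{-2ls/p}. \tag{5}$$

Let $u_1,\dots,u_M$ be as in (3), and put $Z=\sum_jg_jT_au_j$. This function is the uniformly convergent sum of the $Z_l=\sum_jg_jT_{a_l}u_j$. Apply lemma A.1 to each $Z_l$ with $R=2^{l+1}$, and then use (4), (5) and Minkowski's inequality. With $Q$ ranging over the unit cubes of the integer grid, we obtain

$$\sum_QE\sup_Q|Z|^p\le K_0^pM,\qquad E\sup_Q|Z|^p\le K_0^p\quad\text{for each }Q,$$

where

$$K_0=16c_1\sqrt p\sum_{l\ge0}2^{-2l\eta/p}\le C\kappa c_1 .$$

The probabilities $\pi_Q=P(\sup_Q|Z|>8K_0)$ thus satisfy $\pi_Q\le1/64$ and $\sum\pi_Q\le M/64$. Each event $\{\sup_Q|Z|\le8K_0\}$ is closed, symmetric and convex in $(g_1,\dots,g_M)$. By the correlation inequality,

$$P(\|Z\|_\infty\le8K_0)\ge\prod_Q(1-\pi_Q)\ge e^{-2\sum\pi_Q}\ge e^{-M/32}.\qquad\square$$

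The dimension enters mildly. For $s=d$, for example, $\kappa\le C\sqrt d\,\log^{3/2}(2d)$, so the new bound is the smaller one once $n\ge Cd\log^3(2d)$.

## 4 Optimality of the Rates

We consider the worst case error

$$E_n(G)_p=\sup_{\|\lambda\|\le1}\ \inf_{f_n\in\mathcal T_n}\|G*\lambda-f_n\|_p .$$

We write $E_n^\circ(G)_p$ for the same quantity when the centers must lie in the support of $\lambda$. In both cases the coefficients are arbitrary. Clearly $E_n\le E_n^\circ$, and the results of section 3 bound $E_n^\circ$.

A lower bound should come from $2n$ widely separated translates. The difficulty is that clusters of centers with very large coefficients might act at a distance. Lemma B.1 excludes this.

**Theorem 4.1** *For every $G\in L_2$, $2\le p\le\infty$ and $n\ge1$,*

$$E_n(G)_p\ge\tfrac12\|G\|_p\,n^{-1/q}.$$

**Proof:** We may assume that $G\ne0$ and that $E_n=E_n(G)_p$ is finite. Take $\psi\in C_c^\infty$ with $\|\psi\|_q=1$ and $\int G\psi>0$, and put $W(x)=\int G(x+v)\psi(v)\,dv$. Then $W$ is smooth, belongs to $L_2$, and tends to zero at infinity together with all its derivatives.

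Let $\lambda_k$ be the uniform probability on the points $x_{k,i}=(ik,0,\dots,0)$, $1\le i\le2n$. Choose measures $\mu_k$ with at most $n$ atoms such that

$$\|G*(\lambda_k-\mu_k)\|_p\le E_n+1/k.$$

By Hölder's inequality, the functions $W*\mu_k$ are uniformly bounded.

There is a set $I_k$ of $n$ indices for which $x_{k,i}$ is at distance at least $k/2$ from every atom of $\mu_k$. By lemma B.1,

$$\sum_{i\in I_k}W*(\lambda_k-\mu_k)(x_{k,i})\longrightarrow\tfrac12W(0).$$

The left side is the integral of $G*(\lambda_k-\mu_k)$ against $\sum_{i\in I_k}\psi(\cdot-x_{k,i})$. For large $k$ this last function has $L_q$ norm $n^{1/q}$. Hence $n^{1/q}E_n\ge\frac12\int G\psi$, and we take the supremum over $\psi$. $\square$

In particular, (1) is optimal within a factor $2$ for every $G$, and the exponents of section 3 are optimal for every nonzero $G$ to which they apply.

Next we ask whether the Fourier transform has to appear in (2). Let

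$$\|\hat G\|_{q,\infty}=\sup_{y>0}\,y\,|\{|\hat G|>y\}|^{1/q}.$$

We use the restricted invertibility principle of Bourgain and Tzafriri (1987), in the form given by Spielman and Srivastava (2012). It says that if $v_1,\dots,v_m\in R^k$ and $\frac1m\sum v_iv_i^T\ge\alpha I$ with $\alpha>0$, then there is a set $J$ of $\lfloor k/4\rfloor$ indices such that

$$\Big|\sum_{i\in J}z_iv_i\Big|^2\ge\frac{\alpha k}4\sum_{i\in J}z_i^2\qquad\text{for all real } z_i. \tag{6}$$

This is their theorem with $\epsilon=1/2$, applied to the vectors $(\sum_jv_jv_j^T)^{-1/2}v_i$.

**Theorem 4.2** *For every $G\in L_2$ and $2\le p\le\infty$,*

$$\liminf_{n\to\infty}\,n^{1/q}E_n^\circ(G)_p\ge\tfrac1{64}\|\hat G\|_{q,\infty}.$$

**Proof:** Fix $y>0$ such that $\rho=|\{|\hat G|>y\}|$ is positive, and let $Q$ be a cube of volume $16n/\rho$. By lemma C.1, for large $n$ the operator $\phi\mapsto1_Q(G*\phi)$ on $L_2(Q)$ has at least $k=8n$ singular values not smaller than $y/2$.

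Let $v_t$ be the projection of $1_QG_t$ on the span of the first $k$ left singular vectors. On this span, $\int_Qv_tv_t^T\,dt\ge\frac{y^2}4I$. Since $v_t$ is continuous in $t$, the nodes of a sufficiently fine Riemann sum satisfy the hypothesis of (6) with $\alpha=y^2/(8|Q|)$. We obtain points $t_1,\dots,t_{2n}$ such that

$$\Big\|\sum_iz_iG_{t_i}\Big\|_{L_2(Q)}^2\ge\frac{y^2n}{4|Q|}\sum_iz_i^2 .$$

Let $\lambda$ be the uniform probability on these points. If $f_n$ uses at most $n$ of them, then $G*\lambda-f_n=\sum z_iG_{t_i}$ with $\sum z_i^2\ge1/(4n)$. By Hölder's inequality on $Q$,

$$\|G*\lambda-f_n\|_p\ge|Q|^{1/p-1/2}\frac y{4|Q|^{1/2}}=\frac y4\Big(\frac\rho{16n}\Big)^{1/q}\ge\frac{y\rho^{1/q}}{64}\,n^{-1/q}.\qquad\square$$

Combining this with theorem 3.1, we have for $2\le p<\infty$ and in every dimension

$$\tfrac1{64}\|\hat G\|_{q,\infty}\ \le\ \sup_n\,n^{1/q}E_n^\circ(G)_p\ \le\ C\sqrt p\,\|\hat G\|_q . \tag{7}$$

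Appendix D shows that the factor $\sqrt p$ has the right order. A function in both $L_2$ and weak $L_{q_1}$ lies in $L_q$ for $q_1<q\le2$, so (7) yields a characterization.

**Corollary 4.1** *Let $G\in L_2$, and let $2<p_0\le\infty$ have conjugate exponent $q_0$. Then $E_n^\circ(G)_p=O(n^{-1/q})$ for every $p\in[2,p_0)$ if and only if $\hat G\in L_q$ for every $q\in(q_0,2]$.*

## 5 Examples

### 5.1 The Gaussian

For $G(x)=e^{-\pi|x|^2}$ we have $\|\hat G\|_q^q=q^{-d/2}$. The set $\{\hat G>e^{-u}\}$ has volume $u^{d/2}/\Gamma(d/2+1)$. Taking $u=d/(2q)$ and using Stirling's formula, we find $\|\hat G\|_{q,\infty}\ge c\,d^{-1/2}\|\hat G\|_q$.

Thus (7) determines the best constant within a factor $C\sqrt{pd}$. For fixed $2<p<\infty$, the ratio $\|\hat G\|_q/\|G\|_p=(p^{1/p}q^{-1/q})^{d/2}$ grows exponentially with $d$. So even for the Gaussian, $\|G\|_p$ could not replace $\|\hat G\|_q$ in theorem 3.1.

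### 5.2 Bessel–Macdonald Kernels

Let $\hat G(\xi)=(1+4\pi^2|\xi|^2)^{-m/2}$ with $m>d/2$. The conditions $G\in L_p$ and $\hat G\in L_q$ are both equivalent to $m>d/q$. If $m>d$, then $G\in H^{s,2}$ for $d/2<s<m-d/2$.

Hence $E_n(G)_p$ has exact order $n^{-1/q}$ for all $2\le p\le\infty$ such that $G\in L_p$. For even $m>d$, the space $L_G$ contains the Sobolev space $H^{m,1}$, since one can take $\lambda=(I-\Delta)^{m/2}f$. The uniform rate $n^{-1/2}$ found for this space by Girosi and Anzellotti therefore becomes $1/n$.

### 5.3 Cubes and Balls

If $G$ is the indicator of a cube, then $\hat G\in L_q$ for all $q>1$. The rate $n^{-1/q}$ holds for every $2\le p<\infty$, although $G$ is discontinuous.

If $G$ is the indicator of a ball and $d\ge2$, the asymptotics of Bessel functions show that $|\{|\hat G|>y\}|$ has order $y^{-2d/(d+1)}$ as $y\to0$. Hence $n^{1/q}E_n^\circ(G)_p$ is bounded for $2\le p<2d/(d-1)$, and tends to infinity for $p>2d/(d-1)$. Two kernels with the same $L_p$ norms can thus have different rates.

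## 6 Other Approximation Schemes

*Compact sets of centers.* Makovoz (1996), Mhaskar (2020), and Siegel and Xu (2024) improve the exponent $1/2$ by using the compactness or smooth parametrization of the approximating family. Theorem 4.1 shows that no such gain is possible in $L_2$ uniformly over all finite measures on $R^d$.

*Fundamental solutions.* DeVore and Ron (2010) obtain the rate $n^{-s/d}$ in $L_p(R^d)$ for targets in Triebel–Lizorkin spaces, with kernels such as surface splines and constants depending on $d$. Their method relies on an operator that inverts convolution with $G$, and on local approximation of one translate by others. The exponents in section 5.2 agree with that theory. Theorem 3.1 needs no structure of this kind.

*Discrepancy methods.* These are the closest to ours. For positive definite Lipschitz kernels with a decay condition, Phillips and Tai (2020) obtain the uniform error $O(\sqrt{d\log n}/n)$. In fixed dimension, Tai (2022) removes the logarithm for the Gaussian, and Bozzai and Rothvoss (2023) reduce it to $\sqrt{\log\log n}$ for some further kernels. Dwivedi and Mackey (2024) halve samples by means of a square root of the kernel, under tail conditions, and our factorization $G=T_aB$ is related to that idea.

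These schemes give equal coefficients, which theorem 3.2 does not. On the other hand, theorem 3.2 has no logarithm of $n$, and it covers every $G\in H^{s,2}$, $s>d/2$, whether or not it is positive definite or Lipschitz. The passage from vector balancing to sparse convex combinations in finite dimensional $\ell_p$ spaces is studied by Reis and Rothvoss (2022), and lemma 2.1 follows the same principle.

## 7 Conclusions

The results can be summarized as follows.

- If $\hat G\in L_q$, every element of $L_G$ is approximated in $L_p$, $2\le p<\infty$, at the rate $n^{-(1-1/p)}$. The constant is at most $C\sqrt p\,\|\hat G\|_q\|\lambda\|$ in every dimension, and a randomized iterative procedure attains it.
- If $G\in H^{s,2}$ with $s>d/2$, the rate in the sup norm is $1/n$. The same approximant keeps the rate $n^{-1/2}$ in $H^{s,2}$.
- These worst case exponents cannot be improved for any nonzero $G$, whatever the centers and coefficients.
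- With centers in the support of the measure, the rate $n^{-1/q}$ forces $\hat G$ to be in weak $L_q$.

We have not closed the gap between the weak and strong norms in (7). For unrestricted centers, the only necessary condition we have proved is $G\in L_p$. Our proof of the sup norm bound uses a counting argument and does not by itself give an efficient algorithm.

## A Band Limited Gaussian Sums

We use the Plancherel–Pólya inequality (Nikol'skii, 1975, chapter 3). If $Z\in L_p$ has spectrum in $\{2\pi|\xi|\le R\}$, its entire extension satisfies $\|Z(\cdot+iy)\|_p\le e^{R\sum|y_k|}\|Z\|_p$.

**Lemma A.1** *Let $2\le p<\infty$ and $R\ge1$, and let $a$ be a bounded weight that vanishes for $2\pi|\xi|>R$. Let $Z=\sum g_jT_au_j$, with the $u_j$ as in lemma 3.1. Then, for the unit cubes $Q$ of the integer grid,*

$$\sum_Q\sup_Q|Z|^p\le(4pR)^d\|Z\|_p^p,\qquad E\sup_Q|Z|^p\le(4pR)^d(\sqrt p\,\|a\|_2)^p .$$

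**Proof:** Put $\delta=1/(pR)\le1/2$, and let $Q'$ be the cube of side $2$ concentric with $Q$. The function $|Z|^p$ is subharmonic in each complex variable, so

$$\sup_Q|Z|^p\le(\pi\delta^2)^{-d}\int_{[-\delta,\delta]^d}\int_{Q'}|Z(x+iy)|^p\,dx\,dy .$$

In this integral $e^{pR\sum|y_k|}\le e^d$. Note also that $(\pi\delta^2)^{-d}(2\delta)^d2^de^d\le(4pR)^d$.

Almost every point lies in $2^d$ of the cubes $Q'$. Summing over $Q$ and using the Plancherel–Pólya inequality gives the first claim.

For the second, Bessel's inequality gives $\sum_j|T_au_j(x+iy)|^2\le e^{2R\sum|y_k|}\|a\|_2^2$. Hence $E|Z(x+iy)|^p\le e^d(\sqrt p\,\|a\|_2)^p$, and we integrate, using $|Q'|=2^d$. $\square$

## B Translates with Distant Centers

**Lemma B.1** *Let $W\in L_2$ be smooth and nonzero, and suppose that $W$ and all its derivatives tend to zero at infinity. Let $\mu_k$ be combinations of at most $n$ point masses, with $\sup_k\|W*\mu_k\|_\infty<\infty$. If $\operatorname{dist}(x_k,\operatorname{supp}\mu_k)\to\infty$, then $W*\mu_k(x_k)\to0$.*

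**Proof:** We need a fact familiar from Kergin interpolation. Given at most $n$ points in a closed ball $U$, every $\phi\in C^{n-1}(U)$ agrees at these points with a polynomial of degree less than $n$ whose coefficients are bounded by $C_{n,U}\|\phi\|_{C^{n-1}(U)}$. To see this, write

$$\phi(t)=\phi(t_1)+\sum_{l=1}^d(t-t_1)_l\,\phi_l(t),\qquad\phi_l(t)=\int_0^1\partial_l\phi(t_1+r(t-t_1))\,dr,$$

and, by induction, interpolate each $\phi_l$ at the remaining points.

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that the number of atoms is constant and positive, and that the distance between any two labeled atoms is either bounded or tends to infinity. This divides the atoms into groups:

$$\mu_k=\sum_j\mu_{k,j}(\cdot-b_{k,j}).$$

Here $b_{k,j}$ is an atom of group $j$, the measures $\mu_{k,j}$ are supported in a fixed ball $U$, and $|b_{k,j}-b_{k,j'}|\to\infty$ for $j\ne j'$.

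Let $M_k$ be the largest modulus of a moment of order less than $n$ of the measures $\mu_{k,j}$. The interpolation fact gives

$$\Big|\int\phi\,d\mu_{k,j}\Big|\le C'_{n,U}\,M_k\,\|\phi\|_{C^{n-1}(U)}. \tag{8}$$

In particular $M_k>0$. Taking $\phi=W(x-\cdot)$, we see that $M_k^{-1}W*\mu_{k,j}(x)\to0$ as $|x|\to\infty$, uniformly in $k$.

By (8), along a subsequence each $\mu_{k,j}/M_k$ converges weak-* in the dual of $C^{n-1}(U)$ to a compactly supported distribution $\nu_j$. Some $\nu_j$ has a moment of modulus one. Its Fourier transform is entire and nonzero, and so vanishes only on a null set of $R^d$. Hence $W*\nu_j(x_0)\ne0$ for some $x_0$.

Now

$$W*\mu_k(b_{k,j}+x_0)=M_k\big(W*\nu_j(x_0)+o(1)\big),$$

so the sequence $M_k$ is bounded. Since $|x_k-b_{k,j'}|\to\infty$ for every $j'$, the conclusion follows. $\square$

## C Singular Values of Truncated Convolutions

The following estimate is proved by the trace argument of Landau (1967).

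**Lemma C.1** *Let $G\in L_2$, $y>0$, $S=\{|\hat G|>y\}$ and $\rho=|S|$. As the side of the cube $Q$ tends to infinity, the operator $\phi\mapsto1_Q(G*\phi)$ on $L_2(Q)$ has at least $(\rho-o(1))|Q|$ singular values not smaller than $y/2$.*

**Proof:** For $F\in L_2$, let $\mathcal C_F:L_2(Q)\to L_2(R^d)$ be convolution with $F$. The Hilbert–Schmidt norms satisfy

$$\|\mathcal C_F\|_{HS}^2=|Q|\,\|F\|_2^2,\qquad\|1_{Q^c}\mathcal C_F\|_{HS}^2=\int|F(x)|^2\,|Q\setminus(Q-x)|\,dx=o(|Q|). \tag{9}$$

Take $\hat F=1_S$. The operator $\mathcal C_F^*\mathcal C_F=1_Q\mathcal C_F$ has eigenvalues $\tau_j\in[0,1]$. By (9), $\sum\tau_j=\rho|Q|$ and $\sum\tau_j(1-\tau_j)=o(|Q|)$. The eigenvalues below $9/16$ therefore have sum $o(|Q|)$, and at least $(\rho-o(1))|Q|$ eigenvalues are not smaller than $9/16$.

By Plancherel's theorem, $\|\mathcal C_G\phi\|_2\ge y\|\mathcal C_F\phi\|_2$. So $\mathcal C_G$ has at least that many singular values not smaller than $3y/4$. By (9), the operator $1_{Q^c}\mathcal C_G$ has only $o(|Q|)$ singular values above $y/4$. Weyl's inequality for the singular values of a sum completes the proof. $\square$

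## D The Factor $\sqrt p$

We use the following result (Schechtman, 1981). There is an absolute integer $C_0$ such that, for each $m$, some $C_0m\times m$ matrix $\Sigma$ with entries $\pm1$ satisfies $\|\Sigma z\|_{\ell_1}\ge cm|z|$ for all $z\in R^m$.

**Proposition D.1** *For $2\le p<\infty$ and $n=\lceil p\rceil$, there is $G\in L_2(R)$ with $\|\hat G\|_q\le1$ and $E_n^\circ(G)_p\ge c\sqrt p\,n^{-1/q}$.*

**Proof:** Put $m=2n$ and $N=C_0m$, and take rationally independent numbers $\omega_1,\dots,\omega_N$. By Kronecker's theorem, we can choose $r_1,\dots,r_m$ with $e^{-2\pi i\omega_kr_j}$ as close to $\Sigma_{kj}$ as we wish. We do this so that the numbers $\zeta_k=\sum_jz_je^{-2\pi i\omega_kr_j}$ satisfy $\sum|\zeta_k|\ge cN|z|$ for all $z\in R^m$.

For $\Lambda>0$ let

$$G(x)=\frac{e^{-\pi x^2}}N\sum_{k=1}^N\cos(2\pi\Lambda\omega_kx),\qquad t_j=r_j/\Lambda .$$

Then $\|\hat G\|_q\le1$. As $\Lambda\to\infty$, Weyl's equidistribution theorem gives

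$$\Big\|\sum_jz_jG_{t_j}\Big\|_p\longrightarrow p^{-1/(2p)}\,\Big\|\frac1N\operatorname{Re}\sum_k\zeta_ke^{2\pi i\theta_k}\Big\|_{L_p([0,1]^N)} .$$

The convergence is uniform for $|z|=1$, since the left side is Lipschitz in $z$ uniformly in $\Lambda$.

On a set of $\theta$ of measure at least $3^{-N}$, every term has real part at least $|\zeta_k|/2$. Since $N\le4C_0p$, the limit is at least $c|z|$.

Fix a large $\Lambda$, and let $\lambda$ be the uniform probability on the $t_j$. An approximant using $n$ of these points leaves an error $\sum z_jG_{t_j}$ with $|z|\ge1/(2\sqrt n)$. Thus $E_n^\circ(G)_p\ge cn^{-1/2}$, while $\sqrt p\,n^{-1/q}\le2n^{-1/2}$. $\square$
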